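# Trace Bounds for Complex Eigenvalues of Large Matrices with Backward Error of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be an $n\times n$ complex matrix with $\|A\|\le 1$, and suppose that the traces of all words of length at most $d$ in $A$ and $A^*$ are known. We compute from these traces an explicit family of inequalities for the eigenvalues of $A$, and we prove a converse. Every list of $n$ numbers in the closed unit disc that satisfies the inequalities is exactly the spectrum of a complex matrix $A+E$ with $\|E\|_F/\sqrt n\le C(1/d+n^{-1/5})$, where $C$ is an absolute constant. Neither normality nor diagonalizability is assumed. For $n\ge d^5$ the bound is $O(1/d)$, and this order cannot be improved, even for Hermitian matrices. The proof combines the optimality conditions of a penalized nearness program, an isoperimetric estimate for resolvents, and pole assignment.

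## 1 Introduction

Known traces of a matrix act as constraints on its eigenvalues, and optimizing over these constraints produces eigenvalue bounds. Wolkowicz [14] develops this method for real eigenvalues, with the data $\operatorname{trace}A$ and $\operatorname{trace}A^2$. The bounds are best possible because any real list with the right power sums is the spectrum of a diagonal matrix with the right traces.

For complex eigenvalues, the conclusion of [14] proposes the *Schur inequality*

$$\sum_{i=1}^n|\lambda_i|^2\le \operatorname{trace}A^*A$$

as a constraint, and points to its refinements as a source of better bounds. (See [15, 16], and [4, 9] for such refinements.) This raises two questions. Which inequalities should be used when more traces are available? And how well can any such inequalities describe the spectrum?

We say that $A$ and $B$ have the *same traces up to length $d$* if $\operatorname{trace}w(A,A^*)=\operatorname{trace}w(B,B^*)$ for every word $w$ with at most $d$ letters. For Hermitian matrices of norm at most one, this forces the eigenvalue distributions to be within $O(1/d)$ in Wasserstein distance, e.g. [8]. Nothing of the kind holds in general.

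*Example 1.* Let $J_n$ be the nilpotent Jordan block of order $n>2d$, and let $U$ be the cyclic shift of order $n-d$. Then $J_n$ and $U\oplus J_d$ have the same traces up to length $d$. Indeed, read a word as a walk with steps $\pm1$. Both traces vanish if the walk is not closed. Otherwise both equal $n-h$, where $h$ is the difference between the highest and lowest points of the walk. Yet $J_n$ has only zero eigenvalues, while $U\oplus J_d$ has $n-d$ eigenvalues on the unit circle. ■

We therefore measure accuracy by the *backward error*. For $\lambda\in\mathbb C^n$, let

$$\operatorname{dist}(A,\lambda):=\min\left\{\|E\|_F/\sqrt n:\ E\in\mathbb C^{n\times n},\ A+E\text{ has eigenvalues }\lambda_1,\dots,\lambda_n\right\},$$

where eigenvalues are counted with algebraic multiplicity. Suppose that $\|A\|\le1$. From the traces up to length $d$ we form a real polynomial $T_A(z)$ in $\operatorname{Re}z$ and $\operatorname{Im}z$, and we consider the program

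$$\begin{array}{lll}\max & f(\lambda)&\\ \text{subject to}& \sum_{i=1}^n\log|z-\lambda_i|\le T_A(z),& |z|\le4,\\ &|\lambda_i|\le1,& i=1,\dots,n.\end{array}\tag{1}$$

The spectrum of $A$ is feasible, so (1) bounds any function $f$ of the eigenvalues. Our main result is that *every* feasible point satisfies

$$\operatorname{dist}(A,\lambda)\le C\left(\frac1d+n^{-1/5}\right).\tag{2}$$

(See Theorem 2.) When $d+1$ divides $n$, no constraints based on the same data can guarantee less than $1/(d+1)$. (See Theorem 3.) Thus, for $n\ge d^5$ and in the sense of backward error, traces locate the spectrum of an arbitrary matrix as accurately as that of a Hermitian matrix, up to a constant factor.

The closest earlier work that we know concerns sequences of matrices for which all normalized traces converge. Śniady [11] showed that the logarithmic potentials of their eigenvalues are asymptotically bounded above by that of the Brown measure, and that a small Gaussian perturbation attains this measure. See also [5], and the remark on balayage in [3]. These results give no rate in $d$ and do not produce a prescribed spectrum. For nearness problems with spectral constraints, see [10].

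### 1.1 Outline

In Section 2 we construct a random rank-one perturbation that increases a regularized determinant of $zI-B$, in expectation, for all $z$ at once. Section 3 inserts it into the optimality conditions of a penalized program. This is the step that gives the order $1/d$. In Section 4 we assign the eigenvalues exactly. Section 5 derives (1) and (2), together with the lower bound and a linear programming version.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm i=\sqrt{-1}$, and $\Omega=\{z:|z|\le4\}$. Integrals over plane regions are taken with respect to area. The letters $C,c$ denote positive absolute constants that may change from line to line. Standard facts, such as interlacing and the Hoffman–Wielandt inequality, can be found in [2].

## 2 Rank-One Perturbations

### 2.1 Sensitivity of Regularized Determinants

For an $n\times n$ matrix $M$ with singular values $s_i$, and for $\sigma>0$, define

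$$F_\sigma(M)=\frac12\sum_i\log(s_i^2+\sigma^2),\quad \Psi_\sigma(M)=\frac14\sum_i\log(s_i^4+\sigma^4),\quad N_\sigma(M)=\sum_i\frac{\sigma^4}{s_i^4+\sigma^4}.$$

Then $\log|\det M|\le\Psi_\sigma(M)\le F_\sigma(M)$ and $\sigma\,\partial_\sigma\Psi_\sigma=N_\sigma$. The function $\frac14\log(s^4+\sigma^4)$ has slope at most $1/\sigma$, so $z\mapsto\Psi_\sigma(zI-B)$ is Lipschitz with constant $n/\sigma$.

We use the Hermitian matrix $H(M)=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$. For unit vectors $u,v$, put

$$a=v^*M^*(MM^*+\sigma^2I)^{-1}u,\quad b=\sigma v^*(M^*M+\sigma^2I)^{-1}v,\quad \tilde b=\sigma u^*(MM^*+\sigma^2I)^{-1}u,$$

and $\gamma=(|a|^2+b\tilde b)^{1/2}$. The compression of $(H(M)-\mathrm i\sigma I)^{-1}$ to the vectors $(u,0)$ and $(0,v)$ is

$$\begin{pmatrix}\mathrm i\tilde b&\bar a\\ a&\mathrm ib\end{pmatrix}.\tag{3}$$

Its determinant is $-\gamma^2$, so $\gamma\le1/\sigma$.

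**Lemma 1.** *Let $g(\xi)=\Psi_\sigma(M+\xi uv^*)-\Psi_\sigma(M)$, and let $\bar g(t)$ be the mean of $g$ on the circle $|\xi|=t$. Then*

*(a) $|g(\xi)|\le\log(2+2|\xi|/\sigma)$;*

*(b) $\bar g(t)\ge\max\{0,\ \log(t\gamma)-\frac12\log2\}$;*

*(c) $g(\xi)\le\bar g(1)+\log(2+2|\xi|)$.*

*Proof.* We have $|\det(H(M)-\mathrm i\sigma I)|=e^{2F_\sigma(M)}$. The determinant formula for a rank-two update, with (3), gives

$$F_\sigma(M+\xi uv^*)-F_\sigma(M)=\tfrac12\log\left(|1+\xi a|^2+|\xi|^2b\tilde b\right).\tag{4}$$

The right-hand side is at most $\log(1+|\xi|\gamma)$. It also equals $\log|\xi|+\frac12\log(|a+1/\xi|^2+b\tilde b)$. By subharmonicity in $1/\xi$, its mean on $|\xi|=t$ is at least $\log(t\gamma)$.

Next, $\Psi_\sigma-F_\sigma=\sum_i\chi(s_i/\sigma)$, where $\chi(x)=\frac14\log\frac{1+x^4}{(1+x^2)^2}$ has total variation $\frac12\log2$ on $[0,\infty)$. A rank-one update changes the counting function of the singular values by at most one. Hence $g(\xi)$ differs from (4) by at most $\frac12\log 2$. In particular,

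$$g(\xi)\le\log(1+|\xi|\gamma)+\tfrac12\log2,\qquad \bar g(t)\ge\log(t\gamma)-\tfrac12\log 2.\tag{5}$$

The first inequality, and the same inequality with the two matrices interchanged, give (a).

For (b) it remains to see that $g$ is subharmonic. Now $\Psi_\sigma$ is the average of $\sum_i\log\max\{s_i,r\}$ over $r>0$, with distribution function $r^4/(r^4+\sigma^4)$. Moreover,

$$\sum_i\log\max\{s_i,r\}=\max_{0\le k\le n}\left(\log\|\wedge^kM\|+(n-k)\log r\right)$$

is subharmonic on every complex line. This proves (b).

Finally, (b) gives $\bar g(1)\ge\log\max\{1,\gamma\}-\frac12\log2$. Together with (5), this yields (c). ■

### 2.2 An Area Estimate

Fix an $n\times n$ matrix $B$. For $y\in\mathbb C$, let $M_y=yI-B$ and

$$Q_y=(M_y^*M_y+I)^{-1},\qquad \tilde Q_y=(M_yM_y^*+I)^{-1},\qquad \rho(y)=\operatorname{trace}Q_y\tilde Q_y>0,$$

$$W_y=(H(M_y)-\mathrm iI)^{-1}=\begin{pmatrix}\mathrm i\tilde Q_y&M_yQ_y\\ Q_yM_y^*&\mathrm iQ_y\end{pmatrix}.$$

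The next lemma shows that, if $M_z$ has many small singular values, then $\rho$ gives substantial mass to the shifts $y$ with nearly the same resolvent. Its proof adapts the level-curve proof of Wente's inequality, see [12].

**Lemma 2.** *We have $\int_{\mathbb C}\rho=\pi n$. If $z\in\mathbb C$ and $0<t\le\operatorname{trace}Q_z$, then*

$$\int_{\{y:\ \|W_y-W_z\|_F^2\le2t\}}\rho\ \ge\ \frac t2.$$

*Proof.* Let $\partial,\bar\partial$ be the complex derivatives in $y$. Since $M_yQ_yM_y^*=I-\tilde Q_y$, differentiation gives $\rho=\bar\partial\operatorname{trace}Q_yM_y^*$. At infinity, $\operatorname{trace}Q_yM_y^*=n/y+O(|y|^{-2})$. Green's formula gives the total mass.

Let $Z_y=\binom{I}{M_y}$. The orthogonal projection onto its range is

$$P_y=Z_yQ_yZ_y^*=\begin{pmatrix}Q_y&Q_yM_y^*\\M_yQ_y&I-\tilde Q_y\end{pmatrix}.$$

Comparing blocks, we see that $\|P_y-P_z\|_F=\|W_y-W_z\|_F$.

Put $D=\partial P$. Differentiating $PZ=Z$ and $P^2=P$, with $Z$ holomorphic, yields

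$$PD=0,\qquad DP=D,\qquad D=(I-P)(\partial Z)QZ^*.$$

Thus $D^2=0$ and $\|D\|_F^2=\rho$. The derivative of $P$ in a unit direction $\tau\in\mathbb C$ is $\dot P=\tau D+\bar\tau D^*$, so $\|\dot P\|_F^2=2\rho$. The derivative in the perpendicular direction $\mathrm i\tau$ is $-\mathrm i[P,\dot P]$.

Now let

$$\phi(y)=\tfrac12\|P_y-P_z\|_F^2=n-\operatorname{trace}P_yP_z.$$

Then $\phi(z)=0$, and $\phi(y)\to\operatorname{trace}Q_z$ as $y\to\infty$. By Sard's theorem, almost every level in $(0,t)$ contains a smooth closed curve $\Gamma$ on which $\nabla\phi\neq0$. Parametrize $\Gamma$ by arc length, fix $y_0\in\Gamma$, and put $L=\oint_\Gamma\|\dot P\|_F$.

The normal derivative of $\phi$ has constant sign on $\Gamma$. Also $\oint_\Gamma\dot P=0$, and $\|P-P_{y_0}\|_F\le L/2$ on $\Gamma$. Therefore

$$\oint_\Gamma|\nabla\phi|=\left|\oint_\Gamma\operatorname{trace}\left(P_z[P-P_{y_0},\dot P]\right)\right|\le L^2\le\oint_\Gamma|\nabla\phi|\ \oint_\Gamma\frac{2\rho}{|\nabla\phi|},$$

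where the last step is the Cauchy–Schwarz inequality. Hence $\oint_\Gamma\rho/|\nabla\phi|\ge1/2$. The coarea formula, applied over the levels in $(0,t)$, completes the proof. ■

### 2.3 An Ascent Step for All Shifts

**Lemma 3.** *For every $n\times n$ matrix $B$ and every $\sigma>0$, there is a random matrix $X$ of rank at most one, with $\mathbb EX=0$ and $\mathbb E\|X\|_F^2\le C\sigma^2$, such that*

$$\mathbb E\,\Psi_\sigma(zI-B-X)-\Psi_\sigma(zI-B)\ \ge\ \frac cn\,N_\sigma(zI-B)\qquad\text{for all }z\in\mathbb C.\tag{6}$$

*Proof.* We generate $X$ as follows.

1. Choose an integer $j\ge0$ with probability $\frac78\,8^{-j}$, and put $r=2^j\sigma$.
2. Choose $y\in\mathbb C$ with density $\frac{r^2}{\pi n}\operatorname{trace}\left[(M_y^*M_y+r^2I)^{-1}(M_yM_y^*+r^2I)^{-1}\right]$. This is a probability density, by Lemma 2 applied to $B/r$.
3. From a measurably chosen singular value decomposition of $M_y$, select uniformly one of the triples $(s,u,v)$ with $s\le2r$. Here $M_yv=su$ and $M_y^*u=sv$.
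4. Put $X=24r\zeta uv^*$, with $\zeta$ uniform on the unit circle. If there is no triple to select, put $X=0$.

The moment conditions are immediate. By Lemma 1(b), every outcome of the first three steps contributes nonnegatively to (6).

Fix $z$, and let $k_i$ be the number of singular values of $M_z$ that are at most $2^i\sigma$. From now on, let $j$ be an index that maximizes $8^{-j}k_j$, and write $k=k_j\ge1$. Then

$$k_i\le8^{i-j}k\quad(i\ge0),\qquad N_\sigma(M_z)\le k_0+\sum_{i\ge1}16^{1-i}k_i\le17\cdot8^{-j}k.\tag{7}$$

So it suffices to prove that the expected gain is at least $ck/n$ when step 1 selects this $j$. After scaling, we may assume that $r=1$ and $\sigma=2^{-j}$.

Let $\theta=10^{-7}$. Since $\operatorname{trace}Q_z\ge k/2$, Lemma 2 shows that

$$\|W_y-W_z\|_F^2\le\theta k\tag{8}$$

with probability at least $\theta k/(4\pi n)$. Fix such a $y$. We claim that at least half of the triples available in step 3 satisfy $\gamma\ge1/6$, where $\gamma$ is formed from $M_z,\sigma,u,v$. For each of these triples, Lemma 1(b) gives a gain of at least $\log4-\frac12\log2>1$. Thus the claim proves the lemma.

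The eigenvalues of $Q_y$ are the numbers $1/(1+s^2)$. By (8) and the Hoffman–Wielandt inequality for $Q_y$ and $Q_z$, the number of available triples is at least

$$k-\theta k\left(\tfrac12-\tfrac15\right)^{-2}\ge(1-12\theta)k.$$

Discard the triples that violate

$$\|(W_y-W_z)(u,0)\|^2+\|(W_y-W_z)(0,v)\|^2\le8\theta.\tag{9}$$

By (8), there are at most $k/8$ of them.

First suppose that $j=0$, so that $\sigma=1$. Each remaining triple has $b=v^*Q_zv\ge\frac15-\sqrt{8\theta}\ge\frac16$, and likewise $\tilde b\ge\frac16$. The claim follows in this case.

Now suppose that $j\ge1$. Discard also the triples with $s<1/4$. By (7) and the Hoffman–Wielandt inequality, their number is at most

$$k_{j-1}+\theta k\left(\tfrac{16}{17}-\tfrac45\right)^{-2}\le\frac k8+51\theta k.$$

For each triple, let $m$ be the spectral measure of $H(M_z)$ at the unit vector $e=(u,v)/\sqrt2$. These vectors are orthonormal. Hence the sum of $\int_{[-1,1]}(x^2+\sigma^2)^{-1}dm(x)$ over the triples is at most

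$$2\sum_{s_i(M_z)\le1}\frac1{s_i(M_z)^2+\sigma^2}\le8\sum_{i=0}^j4^{j-i}k_i\le16k.$$

After discarding at most $k/8$ further triples, we may therefore assume that

$$\int_{\mathbb R}\frac{dm(x)}{x^2+\sigma^2}\le129.\tag{10}$$

In all, at most $(\frac38+51\theta)k$ triples have been discarded. This is less than half of those available.

For a remaining triple, $W_ye=e/(s-\mathrm i)$. So (9) gives

$$\int\frac{(x-s)^2}{(1+x^2)(1+s^2)}\,dm(x)=\|(W_z-W_y)e\|^2\le8\theta.$$

Since $\frac14\le s\le2$, the integrand is at least $1/70$ outside $[\frac18,3]$. Thus $m$ has mass at most $560\theta$ outside this interval. On the interval, $x/(x^2+\sigma^2)\ge0.3$, because $\sigma\le\frac12$. By (3), (10) and the Cauchy–Schwarz inequality,

$$\gamma\ge\operatorname{Re}a=\int\frac{x\,dm(x)}{x^2+\sigma^2}\ge0.3(1-560\theta)-\sqrt{129\cdot560\,\theta}>\frac16.$$

This proves the claim. ■

## 3 Optimality Conditions

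We now show that the regularization parameter can be lowered from $\eta$ to $\eta^2$ by a perturbation of normalized size $O(\eta)$.

**Proposition 1.** *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$, $\|A\|\le1$ and $n^{-1/5}\le\eta\le\frac12$, then there is a matrix $B$ with $\|B\|\le3$ and $\|B-A\|_F\le C\eta\sqrt n$ such that*

$$\Psi_\eta(zI-A)\le\Psi_{\eta^2}(zI-B)+Cn\eta^2,\qquad z\in\Omega.\tag{11}$$

*Proof.* Let $\beta=n^{-1/2}\le\frac12$, and write $h(z)=\Psi_\eta(zI-A)-\Psi_\sigma(zI-B)$. With an absolute constant $C_0$ to be chosen, consider the program

$$\begin{array}{ll}\min&\Phi(B,\sigma):=\dfrac1\beta\log\Big(1+\displaystyle\int_\Omega e^{\beta h}\Big)+\|B-A\|_F^2+C_0n\Big(\sigma^2+\beta\log\dfrac\sigma{\eta^2}\Big)\\[2mm] \text{subject to}&B\in\mathbb C^{n\times n},\quad\eta^2\le\sigma\le\eta.\end{array}\tag{12}$$

The three terms are nonnegative, and $\Phi$ is continuous and coercive. Let $(B,\sigma)$ be a global minimizer. Since $\sqrt n\log n\le Cn^{3/5}\le Cn\eta^2$, we have

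$$\Phi(B,\sigma)\le\Phi(A,\eta)\le C(1+C_0)n\eta^2.\tag{13}$$

Let $w$ be the measure on $\Omega$ with density $e^{\beta h}/(1+\int_\Omega e^{\beta h})$. It has mass less than one, and it plays the role of the Lagrange multiplier for (11).

For a matrix $X$, put $\Delta(z)=\Psi_\sigma(zI-B-X)-\Psi_\sigma(zI-B)$. Replacing $B$ by $B+X$ changes the first term of $\Phi$ by $\beta^{-1}\log\left(1+\int(e^{-\beta\Delta}-1)\,dw\right)$. We use $\log(1+x)\le x$ and $e^{-x}\le1-x+x^2e^{|x|}$ to obtain the optimality condition

$$\int\Delta\,dw\ \le\ \|B+X-A\|_F^2-\|B-A\|_F^2+\beta\int\Delta^2e^{\beta|\Delta|}\,dw\qquad\text{for all }X.\tag{14}$$

*The constraint $\sigma\ge\eta^2$ is binding.* Take $X$ from Lemma 3. By Lemma 1(a),

$$\mathbb E\,\Delta^2e^{\beta|\Delta|}\le3\,\mathbb E\,e^{|\Delta|}\le6+6\,\mathbb E\|X\|/\sigma\le C.$$

Taking expectations in (14) gives

$$\int N_\sigma(zI-B)\,dw\le C_1n(\sigma^2+\beta),$$

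where $C_1$ does not depend on $C_0$. Choose $C_0=2C_1$. Then

$$\sigma\,\partial_\sigma\Phi=-\int N_\sigma(zI-B)\,dw+C_0n(2\sigma^2+\beta)>0.$$

At a minimizer this is possible only if $\sigma=\eta^2$.

*The norm bounds.* The bound on $\|B-A\|_F$ follows from (13). Let $suv^*$ be the leading term of a singular value decomposition of $B-A$, so that $s\le C\sqrt n$. Apply (14) to $X=(\zeta-s)uv^*$, with $\zeta$ uniform on the unit circle.

The squared Frobenius distance to $A$ changes by $1-s^2$, and Lemma 1(c) gives $\mathbb E\Delta\ge-\log(2+2s)$. Lemma 1(a) gives $|\Delta|\le C\log n$, so the last term in (14) is at most $1$ for $n\ge n_0$. Hence $s^2\le2+\log(2+2s)$. This forces $s<2$, and so $\|B\|\le3$.

*The pointwise bound.* The function $h$ is Lipschitz with constant $2n^2$. For $z_0\in\Omega$, we therefore have $h\ge h(z_0)-2$ on a subset of $\Omega$ of area at least $n^{-4}/2$. By (13),

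$$h(z_0)\le\Phi(B,\sigma)+2+\sqrt n\log(2n^4)\le Cn\eta^2.$$

This is (11). ■

## 4 Assigning the Eigenvalues

In this section $|\lambda_i|\le1$ for all $i$, and $q(z)=\prod_{i=1}^n(z-\lambda_i)$.

We first add a Gaussian matrix, as in [11, 1]. The way we average over the eigenvalues is modelled on the proof of [1, Theorem 1.5]. We then use single-input pole assignment, see e.g. [13], with the feedback passed through a short Jordan block so that it remains bounded.

**Proposition 2.** *Suppose that $\|B\|\le3$, $n^{-1/5}\le\varepsilon\le\frac1{10}$, and*

$$\log|q(z)|\le F_{\varepsilon^2}(zI-B)+n\varepsilon^2,\qquad z\in\Omega.\tag{15}$$

*Then $\operatorname{dist}(B,\lambda)\le C\varepsilon$.*

*Proof.* Let $G$ have independent centered complex Gaussian entries with $\mathbb E|G_{ij}|^2=1/n$. Then $\|G\|\le5$ with probability at least $\frac12$, by [1, Lemma 2.2].

Put $B'=B+\varepsilon G$ and $p(z)=\det(zI-B')$. Almost surely, $B'$ has distinct eigenvalues $\alpha_i$. Its spectral projections are $\Pi_i=\operatorname{adj}(\alpha_iI-B')/p'(\alpha_i)$. We begin by estimating

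$$S:=\sum_{i=1}^n\frac{|q(\alpha_i)|}{|p'(\alpha_i)|}\,\|\Pi_i\|.$$

*Step 1: a negative moment.* Fix $z\in\Omega$. Delete row $j$ from $zI-B'$ and from $zI-B$, to get $Y$ and $Y_0$ respectively. Let $V_j(z)=\det YY^*$. Then

$$V_j(z)^{-1}=\pi^{1-n}\int_{\mathbb C^{n-1}}e^{-\|Y^*x\|^2}dx.$$

With $\tau=\varepsilon^2/n$, the vector $Y^*x$ is Gaussian with mean $Y_0^*x$ and covariance $\tau\|x\|^2I$. Hence

$$\mathbb E\,V_j(z)^{-1}=\pi^{1-n}\int(1+\tau\|x\|^2)^{-n}\exp\left(-\frac{\|Y_0^*x\|^2}{1+\tau\|x\|^2}\right)dx.$$

The substitution $x'=x/\sqrt{1+\tau\|x\|^2}$ has Jacobian $(1+\tau\|x\|^2)^{-n}$. Therefore

$$\mathbb E\,V_j(z)^{-1}=\pi^{1-n}\int_{\|x'\|^2<1/\tau}e^{-\|Y_0^*x'\|^2}dx'\le\frac{e^{n\varepsilon^2}}{\det(Y_0Y_0^*+\varepsilon^4I)},$$

where we used $1\le\exp(n\varepsilon^2-\varepsilon^4\|x'\|^2)$ on the ball. Since $\|zI-B\|\le7$, Fischer's inequality gives

$$e^{2F_{\varepsilon^2}(zI-B)}\le50\det(Y_0Y_0^*+\varepsilon^4I).$$

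With (15) and the Cauchy–Schwarz inequality, we conclude that

$$|q(z)|\ \mathbb E\,V_j(z)^{-1/2}\le8e^{2n\varepsilon^2}.\tag{16}$$

*Step 2: averaging over the eigenvalues.* Condition on all rows of $G$ except row $j$. By cofactor expansion and the Cauchy–Binet formula, $p(z)$ is then complex Gaussian with variance $\tau V_j(z)$. So the conditional probability that $|p(z)|\le t$ is at most $t^2/(\tau V_j(z))$.

As $t\to0$, the component of $\{|p|\le t\}$ containing $\alpha_i$ has area asymptotic to $\pi t^2/|p'(\alpha_i)|^2$. Fatou's lemma and (16) give

$$\mathbb E\sum_{|\alpha_i|<4}\frac{|q(\alpha_i)|V_j(\alpha_i)^{1/2}}{|p'(\alpha_i)|^2}\le\liminf_{t\to0}\frac1{\pi t^2}\,\mathbb E\int_{\Omega\cap\{|p|\le t\}}|q|V_j^{1/2}\le\frac{128}\tau e^{2n\varepsilon^2}.$$

Now sum over $j$, and use $\|\operatorname{adj}(zI-B')\|\le\sum_jV_j(z)^{1/2}$. Since $n\varepsilon^2\ge n^{3/5}$, there is a realization of $G$ with

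$$\|G\|\le5,\qquad\|B'\|\le3.5,\qquad S\le e^{Cn\varepsilon^2}.$$

We fix this realization.

*Step 3: a bound for $p/q$.* We have $\|\Pi_i\|\ge1$ and

$$\frac{q(z)}{p(z)}=1+\sum_i\frac{q(\alpha_i)}{p'(\alpha_i)(z-\alpha_i)}.$$

Put $\Lambda=\log(1+2S)\le Cn\varepsilon^2$. Then $\Lambda-\log|q/p|$ is nonnegative and harmonic on $\{|z|>4\}\cup\{\infty\}$, and it equals $\Lambda$ at infinity. By Harnack's inequality, it is at most $9\Lambda$ on $|z|=5$. Thus $|p/q|\le e^{8\Lambda}$ on that circle.

*Step 4: feedback.* For an integer $m\ge1$, divide $z^mp$ by $q$:

$$z^mp=gq+r,\qquad\deg r<n.$$

The function $r/q$ is holomorphic for $|z|>1$ and vanishes at infinity. So

$$|g(\alpha_i)|=\left|\frac1{2\pi\mathrm i}\oint_{|z|=5}\frac{z^mp(z)\,dz}{q(z)(z-\alpha_i)}\right|\le4\cdot5^me^{8\Lambda}.$$

Let $c_i=10^{1-m}r(\alpha_i)/p'(\alpha_i)$. Since $r(\alpha_i)=-g(\alpha_i)q(\alpha_i)$, we can choose $m\le Cn\varepsilon^2$ so that

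$$\sum_i|c_i|\,\|\Pi_i\|\le40\cdot2^{-m}e^{8\Lambda}S\le\frac1n.$$

Write $\Pi_i=x_iy_i^*$ with $\|x_i\|=1$, and set $u=\frac1n\sum_ix_i$ and $v^*=n\sum_ic_iy_i^*$. Then $\|u\|\le1$, $\|v\|\le1$, and

$$v^*(zI-B')^{-1}u=\sum_i\frac{c_i}{z-\alpha_i}=10^{1-m}\frac{r(z)}{p(z)}.$$

Let $J_m$ have ones on its superdiagonal and zeros elsewhere, and form

$$\hat B=\begin{pmatrix}B'&ue_1^*\\e_mv^*&10J_m\end{pmatrix},\qquad\|\hat B\|\le11.$$

Since $e_1^*(zI-10J_m)^{-1}e_m=10^{m-1}z^{-m}$, the Schur complement formula gives

$$\det(zI-\hat B)=z^mp(z)-r(z)=g(z)q(z).$$

*Step 5: return to order $n$.* By Schur triangularization, $\hat B$ has an invariant subspace $\mathcal V$ of dimension $n$ on which its characteristic polynomial is $q$. The subspace $\mathcal V_0=\mathcal V\cap(\mathbb C^n\oplus0)$ has dimension at least $n-m$.

Choose an isometry $U$ of $\mathbb C^n$ onto $\mathcal V$ that is the identity on $\mathcal V_0$, and let $B''=U^*\hat BU$. Then $B''$ has characteristic polynomial $q$. The compression of $B''-B'$ to $\mathcal V_0$ is zero. So $B''-B'$ has rank at most $2m$, and its norm is at most $15$. Therefore

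$$\|B''-B\|_F\le15\sqrt{2m}+5\varepsilon\sqrt n\le C\varepsilon\sqrt n.\qquad\blacksquare$$

Together, the two propositions give an inverse eigenvalue theorem.

**Theorem 1.** *Let $\|A\|\le1$, $|\lambda_i|\le1$ for $i=1,\dots,n$, $\eta>0$ and $\delta\ge0$. Suppose that*

$$\sum_{i=1}^n\log|z-\lambda_i|\le\Psi_\eta(zI-A)+n\delta,\qquad|z|\le4.\tag{17}$$

*Then*

$$\operatorname{dist}(A,\lambda)\le C\left(\eta+\sqrt\delta+n^{-1/5}\right).$$

*Proof.* Since $\Psi_\eta$ increases with $\eta$, we may assume that $\eta\ge n^{-1/5}$. Let $\varepsilon=C_2(\eta+\sqrt\delta)$, where $C_2\ge1$ and $C_2^2$ exceeds the constant in (11).

The matrix $\operatorname{diag}(\lambda)$ shows that $\operatorname{dist}(A,\lambda)\le2$. So we may also assume that $n\ge n_0$ and $\varepsilon\le\frac1{10}$.

Take $B$ from Proposition 1. Then (11), (17) and $\Psi_{\eta^2}\le F_{\varepsilon^2}$ imply (15). The result follows from Proposition 2 and the triangle inequality. ■

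## 5 Generating Bounds for Complex Eigenvalues

It remains to fit a polynomial between the logarithm and its regularization. We use Jackson's kernel [6]. Given an integer $d\ge1$, let $\ell=\lfloor d/4\rfloor+1$, and define

$$K(s)=\left(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\right)^4\quad(s=5\sin\vartheta),\qquad L_d(s^2)=\log5-\int_s^5\frac{1-K(t)}t\,dt.$$

Here $K$ is a polynomial in $s^2$ of degree $2\ell-2\le d/2$, with $K(0)=1$. Hence $L_d$ is a polynomial of degree at most $d/2$. The right-hand side in program (1) is

$$T_A(z):=\operatorname{trace}L_d\big((zI-A)^*(zI-A)\big).\tag{18}$$

It is a polynomial in $z$ and $\bar z$ with $O(d^2)$ coefficients. Each coefficient is a linear combination of traces of words of length at most $d$.

**Lemma 4.** *If $\|A\|\le1$ and $|z|\le4$, then*

$$\log|\det(zI-A)|\le T_A(z)\le\Psi_{40/d}(zI-A).$$

*Proof.* The singular values of $zI-A$ lie in $[0,5]$. With $\kappa=5/\ell$, we have $0\le K(t)\le\min\{1,\kappa^4/t^4\}$ on this interval. For $0<s\le5$, it follows that

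$$0\le L_d(s^2)-\log s=\int_s^5K(t)\frac{dt}t\le\int_s^\infty\min\left\{1,\frac{\kappa^4}{t^4}\right\}\frac{dt}t.$$

Put $x=\kappa^4/s^4$. The last integral equals $x/4$ if $x\le1$, and $(1+\log x)/4$ if $x\ge1$. In both cases it is at most $\frac14\log(1+16x)$. Thus

$$\log s\le L_d(s^2)\le\tfrac14\log\left(s^4+(2\kappa)^4\right),$$

and this extends to $s=0$. Since $2\kappa\le40/d$, summing over the singular values proves the lemma. ■

We can now prove the main result.

**Theorem 2.** *Let $A$ be an $n\times n$ complex matrix with $\|A\|\le1$, and let $d\ge1$.*

1. *If $\|B\|\le1$, and $B$ has the same order as $A$ and the same traces up to length $d$, then the spectrum of $B$ is feasible for (1).*
2. *Every feasible point $\lambda$ of (1) is the spectrum of a complex matrix $A+E$ with*

$$\frac{\|E\|_F}{\sqrt n}\le C\left(\frac1d+n^{-1/5}\right).$$

*Proof.* In part 1 we have $T_B=T_A$, so the left inequality of Lemma 4, applied to $B$, gives feasibility. In part 2, the right inequality of Lemma 4 gives (17) with $\eta=40/d$ and $\delta=0$. Now apply Theorem 1. ■

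Any constraints that use only these traces and the norm bound must admit the spectrum of every matrix $B$ in part 1. The next theorem therefore limits all such constraints.

**Theorem 3.** *Let $d\ge1$, and let $n$ be a multiple of $d+1$. There are $n\times n$ Hermitian matrices $A$ and $B$, of norm at most one and with the same traces up to length $d$, such that the spectrum $\mu$ of $B$ satisfies*

$$\operatorname{dist}(A,\mu)\ge\sin\frac\pi{2(d+1)}\ge\frac1{d+1}.$$

*Proof.* Let $N=d+1$. Give $A$ the eigenvalues $\cos(2j\pi/N)$ and $B$ the eigenvalues $\cos((2j+1)\pi/N)$, for $j=0,\dots,N-1$, each repeated $n/N$ times. Averaging over $N$ equally spaced angles integrates trigonometric polynomials of degree less than $N$ exactly. So the traces agree up to length $d$.

Suppose that $A+E$ has spectrum $\mu$. Following Kahan [7], choose an orthonormal basis in which $A+E$ is upper triangular with diagonal $\mu$. The strictly lower triangular parts of $A$ and $-E$ then coincide. Since $A$ is Hermitian, $\|A-\operatorname{diag}(\mu)\|_F^2\le2\|E\|_F^2$. The Hoffman–Wielandt inequality, with both spectra in decreasing order, gives

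$$2\|E\|_F^2\ge\frac nN\sum_{j=0}^{N-1}\left(\cos\frac{j\pi}N-\cos\frac{(j+1)\pi}N\right)^2=2n\sin^2\frac\pi{2N}.\qquad\blacksquare$$

Theorem 2 applies to every objective at once. Examples are the $k$-th largest real part or modulus, and the sums and differences of these that correspond to the bounds in [14].

**Corollary 1.** *Let $\|A\|\le1$, let $f$ be a continuous symmetric real function on $\mathbb C^n$, and let $f^*$ be the optimal value of (1). Then*

$$f(\lambda(A))\le f^*=f(\lambda(A+E))$$

*for some $E$ with $\|E\|_F/\sqrt n\le C(1/d+n^{-1/5})$.*

*Proof.* The feasible set is nonempty and compact. Apply Theorem 2 to an optimal point. ■

When $f$ is an average over the eigenvalues, program (1) can be relaxed to a linear program over probability measures $\nu$ on the closed unit disc:

$$\begin{array}{ll}\max&\int\varphi\,d\nu\\ \text{subject to}&\int\log|z-x|\,d\nu(x)\le T_A(z)/n,\quad|z|\le4.\end{array}\tag{19}$$

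The relaxation keeps the same order of backward error.

**Corollary 2.** *Let $\|A\|\le1$ and $n\ge2$, and let $\varphi$ be real and continuous on the closed unit disc, with $|\varphi|\le1$. For every feasible $\nu$ in (19), there is a list $\lambda$ in the disc with*

$$\operatorname{dist}(A,\lambda)\le C\left(\frac1d+n^{-1/5}\right),\qquad\left|\frac1n\sum_i\varphi(\lambda_i)-\int\varphi\,d\nu\right|\le\frac2{\sqrt n}.$$

*Proof.* Draw $\lambda_1,\dots,\lambda_n$ independently from $\nu$. By Chebyshev's inequality, the second estimate holds with probability at least $\frac34$.

Let $\eta=\max\{40/d,n^{-1/5}\}$ and $k_z(x)=\log\max\{|z-x|,1/n\}$. The function $k_z(x)$ is the mean of $\log|z'-x|$ over the circle $|z'-z|=1/n$. It equals $\log|z-x|$ when $|z|\ge2$ and $|x|\le1$. So feasibility, Lemma 4 and the Lipschitz bound for $\Psi_\eta$ give

$$\int k_z\,d\nu\le\frac1n\Psi_\eta(zI-A)+\frac1{n\eta},\qquad z\in\Omega.$$

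The values of $k_z$ lie in an interval of length $\log(5n)$, and $k_z$ is $n$-Lipschitz in $z$. Apply Hoeffding's inequality on an $n^{-2}$-net of $\Omega$. With probability at least $\frac12$, the sample mean of $k_z$ exceeds its expectation by at most $C(\log n)^{3/2}/\sqrt n$, for all $z\in\Omega$.

Some sample has both properties. Since $\log|z-x|\le k_z(x)$, this sample satisfies (17) with $\delta=Cn^{-2/5}$, and Theorem 1 applies. ■

The multipliers in (19) generate inequalities of Schur type. Suppose that $w$ is a finite positive measure on $\Omega$, $\alpha\in\mathbb R$, and $\varphi(x)\le\alpha+\int\log|z-x|\,dw(z)$ for $|x|\le1$. Then Lemma 4 gives

$$\sum_{i=1}^n\varphi(\lambda_i(A))\le n\alpha+\int T_A\,dw$$

for all $n$ and all $A$ with $\|A\|\le1$. The right-hand side is linear in the traces.

## 6 Conclusion

For a matrix of norm at most one, the single polynomial (18) supplies constraints that describe the complex spectrum up to a backward error $O(1/d+n^{-1/5})$. For $n\ge d^5$, no further refinement of the Schur inequality based on the same data can improve this worst-case order. A matrix with any known norm bound is covered by scaling.

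The error is measured in the normalized Frobenius norm. It is therefore informative about the bulk of the spectrum, since a perturbation of size $\varepsilon$ can move about $\varepsilon^2n$ eigenvalues anywhere in the disc. We have not optimized the constants, and we do not claim that the term $n^{-1/5}$ is sharp. We also do not know whether $E$ can be chosen real when $A$ is real and $\lambda$ is closed under conjugation.

## References

1. J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74:2114–2131, 2021. arXiv:1906.11819.
2. R. Bhatia. *Matrix Analysis*. Springer, New York, 1997.
3. C. Bordenave and D. Chafaï. Around the circular law. *Probab. Surveys*, 9:1–89, 2012.
4. P.J. Eberlein. On measures of non-normality for matrices. *Amer. Math. Monthly*, 72:995–996, 1965.
5. A. Guionnet, P.M. Wood, and O. Zeitouni. Convergence of the spectral measure of non-normal matrices. *Proc. Amer. Math. Soc.*, 142:667–679, 2014.
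6. D. Jackson. *The Theory of Approximation*. Amer. Math. Soc., New York, 1930.
7. W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.*, 48:11–17, 1975.
8. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45:2218–2247, 2017.
9. R. Kress, H.L. de Vries, and R. Wegmann. On nonnormal matrices. *Linear Algebra Appl.*, 8:109–120, 1974.
10. V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.
11. P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.*, 193:291–313, 2002.
12. P. Topping. The optimal constant in Wente's $L^\infty$ estimate. *Comment. Math. Helv.*, 72:316–328, 1997.
13. W.M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 12:660–665, 1967.
14. H. Wolkowicz. Generating eigenvalue bounds using optimization. Research Report CORR 2009-02, University of Waterloo, 2009.
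15. H. Wolkowicz and G.P.H. Styan. Bounds for eigenvalues using traces. *Linear Algebra Appl.*, 29:471–506, 1980.
16. H. Wolkowicz and G.P.H. Styan. More bounds for eigenvalues using traces. *Linear Algebra Appl.*, 31:1–17, 1980.
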